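\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
On the Suboptimality of Maximum Likelihood Estimators for Causal Network Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bernoulli Autoregressive (BAR) process, each of $p$ nodes draws a binary state with a probability that is affine in the previous states of its parents. The Maximum Likelihood (ML) estimator of the edge weights is known to be strongly consistent, and in simulations it has needed fewer observations than its closed-form competitors. We ask whether its sample complexity is optimal on large networks, and show that it is not. For both variants of the model and $p\geq a^{-3}$, the number of observations that ML needs to resolve edges of weight $a$ is of order exactly $a^{-4}\log p$. Below this order it can assign weight zero to a true edge, even when every node has a single parent. We then give a closed-form estimator without tuning parameters that needs only order $a^{-2}\log p$ observations on every BAR network, with no assumption on degrees, mixing or initialization. A matching lower bound shows that this estimator is optimal, including in its dependence on the level of excitation.
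\end{abstract}

\section{INTRODUCTION}

Opinions, infections and gene activities are often recorded as binary time series on a network whose edges are unknown. In many such applications the record is short compared with the number of nodes. The usefulness of an estimator then depends on how many observations it needs to detect an edge of a given strength.

A simple model for such data is the Bernoulli Autoregressive (BAR) process of Katselis, Beck and Srikant \cite{kbs}. They recover the graph of a stationary chain with $p$ nodes and in-degree at most $d$ from $h(d)\log^2p$ observations, where $h$ also depends on the weights. This is a factor $\log p$ above their lower bound. Xie, Katselis, Beck and Srikant \cite{xkbs} prove the strong consistency of the Maximum Likelihood (ML) estimator and of a closed-form estimator, which needs at least $p$ observations and a visit to the all-zeros state. They recover the graph by thresholding the estimated weights, and ML has the best sample complexity in their experiments. Finite-sample bounds for an indirect ML estimator appear in \cite{xkbs2}, and the computation of ML estimates by mirror descent is studied in \cite{bs}.

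Related models have been studied in machine learning, mainly through sparsity penalties \cite{ph,hrw}. For a class that includes the voter model, $\ell_1$-penalized ML detects edges of weight $a$ from order $d\,a^{-2}\log p$ observations under a restricted eigenvalue condition \cite{ph}. In a BAR network, $d$ can be of order $1/a$. For Ising models of bounded width and independent samples, the multiplicative weights method of \cite{km} needs no degree bound and uses order $a^{-4}\log p$ samples, up to logarithms of $1/a$.

In statistics, a single regression coefficient is commonly estimated by weighting the observations so that the other regressors nearly cancel \cite{zz,jm,aiw}. For time series, the weights should not depend on future data \cite{dmst}. Online debiasing \cite{djm} constructs such weights for sparse Gaussian autoregressions from approximate inverses of sample covariance matrices, under spectral assumptions.

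In this paper, we ask whether the advantage of ML observed in \cite{xkbs} persists on large networks. We prove that the sample complexity of both ML estimators of \cite{xkbs} is of order $a^{-4}\log p$ when $p\geq a^{-3}$. The upper bound rests on the familiar slow rate for regression over an $\ell_1$ ball \cite{rwy}. The main point is the lower bound, which holds on a star. There, ML spends all the weight that the model allows on spurious edges between leaves. Each is too light to survive thresholding, but together they imitate the hub and displace the true edge. Constrained least squares is known to be suboptimal on some convex sets \cite{chat}. Here the failure occurs on the natural parameter space of the model, for rows with one nonzero entry.

We then show that the optimal order is $a^{-2}\log p$, and attain it in closed form. To estimate the influence of node $j$, we predict its current state from the current states of the other nodes and keep only the times at which the prediction fails. The estimate is the lag-one correlation over these times. The predictor is a variant of Winnow \cite{little}, analyzed with Spencer's hyperbolic cosine potential \cite{spencer} and the usual decreasing step sizes \cite{cbl}. To our knowledge, the use of its mistakes as a balanced subsample is new. It removes the degree factor, the extra logarithm and the conditions on the regressors from the guarantees in \cite{kbs,ph}.

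Section \ref{sec:model} describes the model. Section \ref{sec:ml} determines the sample complexity of ML. The closed-form estimator is analyzed in Section \ref{sec:cf} and shown to be optimal in Section \ref{sec:lb}. Section \ref{sec:concl} concludes.

\textbf{Notation}: We write $[p]=\{1,\dots,p\}$ with $p\geq2$, $x_+=\max\{x,0\}$ and $\|\mathbf{A}\|_{\max}=\max_{i,j}|a_{ij}|$. Logarithms are natural. For real sequences indexed by $k=0,\dots,T-1$, products are taken pointwise and
\[
\langle u,v\rangle=\frac1T\sum_{k=0}^{T-1}u(k)v(k),\qquad \|u\|^2=\langle u,u\rangle .
\]
Positive constants $c,C$ and those implied by $O(\cdot)$ depend only on the numbers $b_{min},\rho_{min},\rho_{max}$ below, unless stated otherwise. Throughout,
\[
\lambda=\sqrt{(\log p)/T}.
\]

\section{THE BAR MODEL}
\label{sec:model}

Fix $b_{min}\in(0,1)$ and $0<\rho_{min}<\rho_{max}<1$. The \emph{generic} BAR model \cite{kbs,xkbs} is the Markov chain on $\{0,1\}^p$ with
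\[
X_i(k+1)\sim\mathrm{Ber}\big(\mathbf a_i^\top\mathbf X(k)+\tilde{\mathbf a}_i^\top(\mathbf 1-\mathbf X(k))+b_iW_i(k+1)\big),
\]
where the $W_i(k)\sim\mathrm{Ber}(\rho_i)$ are independent noise variables. Its parameter space $\tilde\Theta$ is defined by
\begin{gather*}
a_{ij},\tilde a_{ij}\geq0,\quad a_{ij}\tilde a_{ij}=0,\quad \sum_{j=1}^p(a_{ij}+\tilde a_{ij})+b_i=1,\\
b_i\geq b_{min},\quad \rho_i\in[\rho_{min},\rho_{max}].
\end{gather*}
The model \emph{with positive correlations} is the subset $\Theta\subset\tilde\Theta$ on which all $\tilde a_{ij}$ vanish. The signed weight of the edge from $j$ to $i$ is $\bar a_{ij}=a_{ij}-\tilde a_{ij}$, and $\bar{\mathbf A}=(\bar a_{ij})_{i,j\in[p]}$.

We observe $\mathbf X(0),\dots,\mathbf X(T)$, with an arbitrary initial distribution. Let $\mathcal F_k$ be generated by the states up to time $k$. Given $\mathcal F_k$, the entries of $\mathbf X(k+1)$ are independent, with means
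\[
q_i(k)=\mathbf a_i^\top\mathbf X(k)+\tilde{\mathbf a}_i^\top(\mathbf 1-\mathbf X(k))+b_i\rho_i .
\]
These lie in $[\beta,1-\beta]$, where
\[
\beta=b_{min}\min\{\rho_{min},1-\rho_{max}\}<1/2
\]
is the \emph{level of excitation}. Put $Z_l=2X_l-1$ for $l\in[p]$, $Z_0\equiv1$ and $\bar a_{i0}=b_i(2\rho_i-1)$. Then
\begin{equation}\label{eq:lin}
2q_i(k)-1=\sum_{l=0}^p\bar a_{il}Z_l(k),\qquad \sum_{l=0}^p|\bar a_{il}|\leq1 .
\end{equation}
The \emph{innovations} are $\xi_l(k)=X_l(k)-q_l(k-1)$ for $k\geq1$, with $\xi_l(0)=0$.

We consider two problems at a resolution $a>0$.
\begin{itemize}
\item \emph{Weight identification}: estimate every entry of $\bar{\mathbf A}$ with error less than $a/2$.
\item \emph{Structure identification}: recover the edges and their signs, given that all nonzero weights have magnitude at least $a$.
\end{itemize}
The \emph{sample complexity} of a procedure is the least $T_0$ such that it succeeds with probability at least $3/4$ for all $T\geq T_0$, all admissible parameters and all initial distributions. Thresholding at $a/2$ turns a solution of the first problem into a solution of the second. We therefore prove upper bounds for weights and lower bounds for structure.

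\section{MAXIMUM LIKELIHOOD ESTIMATION}
\label{sec:ml}

As in \cite{xkbs}, an ML estimator is any maximizer of the likelihood given $\mathbf X(0)$, over $\Theta$ or over $\tilde\Theta$. The chosen space is assumed to contain the true parameter. Both spaces are products over rows, so the $i$-th row of the estimator maximizes
\begin{equation}\label{eq:lik}
\langle Y,\log q\rangle+\langle 1-Y,\log(1-q)\rangle,\quad Y(k)=X_i(k+1),
\end{equation}
over the sequences $q$ generated by admissible rows.

With $i$ fixed, we write $q$ and $\hat q$ for the true and the fitted sequence, and put $\Delta=\hat q-q$. With $\phi(t)=1/(t(1-t))$, the corresponding scores are
\[
\zeta=(Y-q)\phi(q),\qquad \hat\zeta=(Y-\hat q)\phi(\hat q).
\]
Since $\zeta(k)$ equals $1/q(k)$ or $-1/(1-q(k))$,
\begin{equation}\label{eq:score}
1\leq|\zeta|\leq\beta^{-1},\qquad |\hat\zeta-\zeta|\leq\beta^{-2}|\Delta| .
\end{equation}
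Let $d_l=\hat{\bar a}_{il}-\bar a_{il}$. By (\ref{eq:lin}), $2\Delta=\sum_{l=0}^pd_lZ_l$ and $\sum_l|d_l|\leq2$. Hence every sequence $u$ satisfies
\begin{equation}\label{eq:holder}
|\langle u,\Delta\rangle|\leq\max_{0\leq l\leq p}|\langle u,Z_l\rangle| .
\end{equation}

We use Azuma's inequality in the following form. If $D$ is a martingale difference sequence with $|D|\leq B$, then
\begin{equation}\label{eq:azuma}
P\big(|\langle D,1\rangle|>4B\lambda\big)\leq2p^{-8}.
\end{equation}
Changing one term of a bounded sequence, or shifting it by one step, changes its average by $O(1/T)=O(\lambda^2)$.

\begin{theorem}\label{thm:up}
With probability at least $1-C/p$, every ML estimator satisfies $\|\Delta\|^2\leq C\lambda$ in every row, and
\[
\|\hat{\bar{\mathbf A}}-\bar{\mathbf A}\|_{\max}\leq C\Big(\frac{\log p}{T}\Big)^{1/4}.
\]
\end{theorem}
\begin{proof}
We may assume that $\lambda\leq1$. The functions $\log t$ and $\log(1-t)$ have second derivative at most $-1$ on $(0,1)$. Comparing (\ref{eq:lik}) at $\hat q$ and at $q$ gives
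\[
0\leq\langle\zeta,\Delta\rangle-\tfrac12\|\Delta\|^2 .
\]
Each $\zeta Z_l$ is a bounded martingale difference sequence, so (\ref{eq:holder}) and (\ref{eq:azuma}) yield $\|\Delta\|^2=O(\lambda)$.

Fix $j\in[p]$. By conditional independence, $\xi_jZ_l$ is a martingale difference sequence for $l\neq j$. For $k\geq1$,
\[
E[\xi_j(k)Z_j(k)\,|\,\mathcal F_{k-1}]=2q_j(k-1)(1-q_j(k-1))\geq\beta .
\]
Thus $\langle\xi_j,Z_l\rangle=O(\lambda)$ for $l\neq j$ and $\langle\xi_j,Z_j\rangle\geq\beta-O(\lambda)$. It follows that
\[
2\|\Delta\|\geq|\langle\xi_j,2\Delta\rangle|\geq\beta|d_j|-O(\lambda),
\]
so $|d_j|=O(\sqrt\lambda)$. Over all $i$ and $j$, (\ref{eq:azuma}) has been applied $O(p^2)$ times, and a union bound finishes the proof.
\end{proof}

We now show that the exponent $1/4$ is exact. Let $R=1-b_{min}$. For $0\leq\alpha\leq w\leq R$, the \emph{star} with parameters $(w,\alpha,\rho)$ is the element of $\Theta$ in which no node has a parent other than node $1$, every $\rho_i$ equals $\rho$, and the weights $w_l=a_{l1}$ are
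\[
w_1=R,\qquad w_2=\dots=w_{p-1}=w,\qquad w_p=\alpha .
\]
For ML over $\Theta$, we fix any $\rho\in[\rho_{min},\rho_{max}]$. For ML over $\tilde\Theta$, we let $\rho$ be an endpoint of this interval farthest from $1/2$. For the rest of this section, constants may also depend on $\rho$.

\begin{theorem}\label{thm:star}
There are $c,C>0$ with the following property. Suppose that the data come from the star, and that
\begin{equation}\label{eq:regime}
p^{-2/3}\leq\lambda\leq c,\qquad w\leq c\sqrt\lambda .
\end{equation}
Then for each $i\geq2$, with probability at least $1-Cp^{-1/6}$, every ML estimator satisfies $\hat b_i=b_{min}$ and
\begin{align}
\hat a_{i1}&\leq(w_i-R^2w+C\lambda)_+,\label{eq:starp}\\
\hat{\tilde a}_{i1}&\leq(R^2w-w_i+C\lambda)_+.\label{eq:starn}
\end{align}
\end{theorem}
\begin{proof}
The proof has four parts. The constants in $O(\cdot)$ do not depend on $c$, which we take sufficiently small. In particular, $p$ and $T$ are large. Exchanging the states $0$ and $1$ at all nodes preserves the weights and replaces each $\rho_i$ by $1-\rho_i$. For ML over $\tilde\Theta$ we may therefore assume that $\rho=\rho_{max}>1/2$.

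\smallskip
\noindent\textbf{\emph{Empirical moments}}: Put $\sigma^2=\rho(1-\rho)$ and $U_l=X_l-\rho$. Let $H(k)=U_1(k-1)$ for $k\geq1$ and $H(0)=0$. Then $q_l=\rho+w_lU_1$, and
\begin{equation}\label{eq:ar}
U_l(k)=w_lH(k)+\xi_l(k),\qquad k\geq1 .
\end{equation}
Averaging (\ref{eq:ar}) for $l=1$ and using (\ref{eq:azuma}) gives $(1-R)\langle U_1,1\rangle=O(\lambda)$. Next, $U_1^2=\sigma^2+(1-2\rho)U_1$, and for $l\geq2$, $k\geq1$,
\[
E[U_1(k)U_l(k)\,|\,\mathcal F_{k-1}]=Rw_lH(k)^2 .
\]
Together with (\ref{eq:azuma}) and (\ref{eq:ar}), these facts give
\begin{equation}\label{eq:mom}
\begin{aligned}
\langle U_l,1\rangle&=O(\lambda), && l\in[p],\\
\langle U_1,U_1\rangle&=\sigma^2+O(\lambda),\\
\langle U_1,U_l\rangle&=Rw_l\sigma^2+O(\lambda), && l\geq2 .
\end{aligned}
\end{equation}
Since $Y(k)-q(k)$ has mean zero given $\mathcal F_k$, (\ref{eq:holder}) and (\ref{eq:azuma}) also give
\begin{equation}\label{eq:mart}
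|\langle U_1,\zeta\rangle|+|\langle H,\zeta\rangle|+|\langle U_1(Y-q)\phi'(q),\Delta\rangle|=O(\lambda).
\end{equation}
Let $\mathcal E$ be the event on which (\ref{eq:mom}), (\ref{eq:mart}) and the conclusions of Theorem \ref{thm:up} hold. Its probability is $1-O(1/p)$. All statements below about the estimator are made on $\mathcal E$.

\smallskip
\noindent\textbf{\emph{Optimality conditions}}: Write $t_l=\hat{\bar a}_{il}$ for $l\in[p]$, $\hat b=\hat b_i$, $\hat\rho=\hat\rho_i$ and $M=\sum_l\hat{\tilde a}_{il}$. The row constraint gives
\begin{equation}\label{eq:delta}
\begin{aligned}
\Delta&=\sum_{l=1}^pt_lU_l-w_iU_1-h,\\
h&=(2\rho-1)M+\hat b(\rho-\hat\rho).
\end{aligned}
\end{equation}
By (\ref{eq:mom}), $|h|\leq\|\Delta\|+O(\lambda)=O(\sqrt\lambda)$. Over $\Theta$ we have $M=0$. Over $\tilde\Theta$ both terms of $h$ are nonnegative and $2\rho-1>0$. In either case,
\begin{equation}\label{eq:M}
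M=O(\sqrt\lambda),\qquad |\hat\rho-\rho|=O(\sqrt\lambda).
\end{equation}

Define $G_0=\langle1,\hat\zeta\rangle$ and $G_l=\langle U_l,\hat\zeta\rangle$ for $l\in[p]$. The derivative of (\ref{eq:lik}) with respect to $\hat\rho$ is $\hat bG_0$. By (\ref{eq:M}), either $\hat\rho=\rho$ or $\hat\rho$ is interior to $[\rho_{min},\rho_{max}]$. Hence
\[
(\hat\rho-\rho)G_0=0 .
\]
Over $\tilde\Theta$ we also have $G_0\geq0$, because $\hat\rho>\rho_{min}$.

Moving weight from $\hat b$ to $\hat a_{il}$ changes (\ref{eq:lik}) at the rate $\langle X_l-\hat\rho,\hat\zeta\rangle=G_l$. This move is feasible if $t_l\geq0$ and $\hat b>b_{min}$, and its reverse is feasible if $t_l>0$. If $t_l<0$, which can occur only over $\tilde\Theta$, we can move weight from $\hat{\tilde a}_{il}$ to $\hat b$. The rate is then
\[
\langle X_l+\hat\rho-1,\hat\zeta\rangle=G_l+(2\rho-1)G_0\geq G_l .
\]
No feasible move has a positive rate. Therefore, for $l\in[p]$,
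\begin{gather}
t_l>0\Rightarrow G_l\geq0,\qquad t_l<0\Rightarrow G_l\leq0,\label{eq:kkt1}\\
\hat b>b_{min}\Rightarrow G_l\leq0 .\label{eq:kkt2}
\end{gather}

\smallskip
\noindent\textbf{\emph{Proof that $\hat b=b_{min}$}}: By (\ref{eq:kkt2}), it suffices to find a combination of the $G_l$ with positive coefficients and a positive value. We choose the coefficients to favor leaves that happen to anticipate node $i$.

Let $\mathcal D=\{2,\dots,p-1\}\setminus\{i\}$ and $N=|\mathcal D|\geq p/2$. Let $E'$ denote expectation given $\mathbf X(0)$ and the whole trajectories of nodes $1$ and $i$. We do not condition on $\mathcal E$. Under $E'$ the sequence $\zeta$ is fixed. Leaves have no children, so the variables $\xi_l(k)$, $l\in\mathcal D$, $1\leq k<T$, are independent and centered. Their variances $s(k)\in[\beta/2,1/4]$ do not depend on $l$. Put $s(0)=0$, $\tau=\beta\lambda/6$ and
\begin{gather*}
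\Pi_l=\prod_{k=1}^{T-1}\big(1+\tau\zeta(k)\xi_l(k)\big)>0,\\
\bar\Pi=\frac1N\sum_{l\in\mathcal D}\Pi_l,\qquad V=\frac1N\sum_{l\in\mathcal D}\Pi_l\,\xi_l .
\end{gather*}
By independence, $E'\Pi_l=1$, and $E'V$ is the sequence $\mu=\tau\zeta s$. By (\ref{eq:score}),
\[
\|\mu\|\leq\lambda,\qquad \langle\mu,\zeta\rangle\geq\tau\beta/4=\beta^2\lambda/24 .
\]
A centered variable $x$ with $|x|\leq\lambda/6\leq1$ satisfies $E(1+x)^4\leq1+11Ex^2\leq e^{\lambda^2/3}$. Hence $E'\Pi_l^4\leq p^{1/3}$ and $E'\Pi_l^2\leq p^{1/6}$. Moreover, $E'\langle\xi_l,\zeta\rangle^4\leq3\beta^{-4}T^{-2}$. Independence over $l$, the Cauchy--Schwarz inequality and $\lambda\geq p^{-2/3}$ now give
\begin{align*}
E'(\bar\Pi-1)^2&\leq2p^{-5/6},\\
E'\|V-\mu\|^2&\leq2p^{-5/6}\leq2\lambda p^{-1/6},\\
E'\langle V-\mu,\zeta\rangle^2&\leq\frac{\sqrt3\,p^{1/6}}{\beta^2NT}=O(\lambda^2p^{-5/6}).
\end{align*}
By Markov's inequality, outside an event of probability $O(c^{-1}p^{-1/6})$,
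\begin{equation}\label{eq:tilt}
\bar\Pi\leq2,\quad \|V\|\leq2\sqrt{c\lambda},\quad \langle V,\zeta\rangle\geq\beta^2\lambda/48 .
\end{equation}
Suppose that (\ref{eq:tilt}) and $\mathcal E$ both hold. By (\ref{eq:ar}),
\[
\frac1N\sum_{l\in\mathcal D}\Pi_lG_l=\langle V+w\bar\Pi H,\hat\zeta\rangle+O(\lambda^2).
\]
By (\ref{eq:score}), the right-hand side is at least
\[
\langle V,\zeta\rangle-2w|\langle H,\zeta\rangle|-\beta^{-2}(\|V\|+2w)\|\Delta\|-O(\lambda^2).
\]
In view of (\ref{eq:regime}), (\ref{eq:mart}) and $\|\Delta\|=O(\sqrt\lambda)$, this is at least $\lambda(\beta^2/48-O(\sqrt c))$, which is positive for small $c$. Thus $\hat b=b_{min}$.

\smallskip
\noindent\textbf{\emph{The weight of the hub}}: We have $\hat\zeta=(Y-q)\phi(\hat q)-\Delta\phi(\hat q)$. Since $|q-\rho|\leq w$ and $\phi$ is smooth on $[\beta,1-\beta]$,
\[
\hat\zeta=\zeta+(Y-q)\phi'(q)\Delta-\sigma^{-2}\Delta+O(\Delta^2+w|\Delta|).
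\]
Take the inner product with $U_1$. The remainder contributes $O(\|\Delta\|^2+w\|\Delta\|)=O(\lambda)$. Using (\ref{eq:mart}), and then (\ref{eq:mom}) and (\ref{eq:delta}), we obtain
\begin{align*}
G_1&=-\sigma^{-2}\langle U_1,\Delta\rangle+O(\lambda)\\
&=w_i-t_1-R\sum_{l=2}^pw_lt_l+O(\lambda).
\end{align*}
Because $\hat b=b_{min}$, (\ref{eq:M}) gives $\sum_{l=1}^pt_l=R-2M=R+O(\sqrt\lambda)$. Theorem \ref{thm:up} and (\ref{eq:regime}) give $|t_1|+|t_p|=O(\sqrt\lambda)$. Therefore
\[
\sum_{l=2}^pw_lt_l=Rw+O(w\sqrt\lambda)=Rw+O(\lambda),
\]
and so
\[
G_1=w_i-R^2w-t_1+O(\lambda).
\]
Combining this with (\ref{eq:kkt1}) proves (\ref{eq:starp}) and (\ref{eq:starn}).
\end{proof}

\begin{corollary}\label{cor:ml}
There are $a_0,c_1,C_1>0$ such that the following holds for ML over either space. Let $a\leq a_0$ and $p\geq a^{-3}$. On the star with $\alpha=a$ and $w=2a/R^2$, whose edges all have weight at least $a$,
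\[
P(\hat a_{p1}=0)\geq1-C_1p^{-1/6}
\]
whenever
\begin{equation}\label{eq:window}
C_1a^{-2}\log p\leq T\leq c_1a^{-4}\log p .
\end{equation}
Consequently, the sample complexity of ML is of order $a^{-4}\log p$, both for weight identification and for structure identification with the best choice of threshold.
\end{corollary}
\begin{proof}
For small $c_1$, the upper bound in (\ref{eq:window}) gives $w\leq c\sqrt\lambda$ and $\lambda\geq a^2\geq p^{-2/3}$. For large $C_1$, the lower bound gives $\lambda\leq c$ and $C\lambda\leq a$. The right-hand side of (\ref{eq:starp}) for $i=p$ is then zero. On this event the error is at least $a$, and no threshold recovers the positive edge from $1$ to $p$. For small $a_0$, the event has probability above $1/4$, and $T=\lfloor c_1a^{-4}\log p\rfloor$ satisfies (\ref{eq:window}). This proves the lower bound. The upper bound is Theorem \ref{thm:up}.
\end{proof}

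\textbf{Remark}: Ignoring signs does not help. For $\alpha=a$ and $w=a/R^2$, Theorem \ref{thm:star} gives $|\hat{\bar a}_{p1}|\leq C\lambda$, which is $O(a^2)$ at the upper end of (\ref{eq:window}). Nor is the effect confined to one edge. For $\alpha=w=a$, each edge from the hub to a leaf is, with high probability, estimated at no more than $2b_{min}a+C\lambda$. In all these cases ML returns the smallest admissible noise weight for a node whose true noise weight is close to one.

\section{A CLOSED-FORM ESTIMATOR}
\label{sec:cf}

By (\ref{eq:lin}), the average of $Z_j(k)Z_i(k+1)$ over a set of times estimates $\bar a_{ij}$ under two conditions. On that set, $Z_j$ must be nearly orthogonal to every other $Z_l$. In addition, each time $k$ must be selected before $\mathbf X(k+1)$ is seen. The following rule meets both.

For each $j\in[p]$, we build sets $\mathcal K_j(k)\subseteq\{0,\dots,k-1\}$, starting from $\mathcal K_j(0)=\emptyset$. In this section, $l\neq j$ ranges over the $p$ elements of $\{0,\dots,p\}\setminus\{j\}$. Put $n_j(k)=|\mathcal K_j(k)|$, $\eta_n=\sqrt{\log(2p)/n}$ and
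\begin{align*}
S_{jl}(k)&=\sum_{t\in\mathcal K_j(k)}Z_j(t)Z_l(t),\\
F_j(k)&=\sum_{l\neq j}Z_l(k)\sinh\big(\eta_{n_j(k)+1}S_{jl}(k)\big).
\end{align*}
The sign of $F_j(k)$ is a prediction of $Z_j(k)$. We form $\mathcal K_j(k+1)$ by adding $k$ to $\mathcal K_j(k)$ exactly when
\begin{equation}\label{eq:rule}
Z_j(k)F_j(k)\leq0 .
\end{equation}
In particular, time $0$ is always selected. The estimator $\check{\mathbf A}$ of $\bar{\mathbf A}$ has entries
\begin{equation}\label{eq:est}
\check a_{ij}=\frac1{n_j(T)}\sum_{k\in\mathcal K_j(T)}Z_j(k)Z_i(k+1).
\end{equation}
It is computed in one pass, with $O(p^2)$ operations per observation, and uses no knowledge of $a$, $\beta$ or $T$.

\begin{lemma}\label{lem:bal}
For every binary data sequence, every $T\geq1$ and all $l\neq j$,
\begin{equation}\label{eq:bal}
|S_{jl}(T)|\leq2\sqrt{n_j(T)\log(2p)} .
\end{equation}
Under every parameter in $\tilde\Theta$,
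\begin{equation}\label{eq:count}
P\big(n_j(T)<\beta T/2\big)\leq e^{-\beta T/8}.
\end{equation}
\end{lemma}
\begin{proof}
For $\mathbf s=(s_l)_{l\neq j}$ and $\eta>0$, define
\[
\Psi_\eta(\mathbf s)=\frac1\eta\log\Big(\frac1p\sum_{l\neq j}\cosh(\eta s_l)\Big).
\]
This is the logarithm of the power mean of order $\eta$ of the $2p$ numbers $e^{\pm s_l}$. Hence it is nondecreasing in $\eta$, and
\begin{equation}\label{eq:soft}
\max_l|s_l|\leq\Psi_\eta(\mathbf s)+\eta^{-1}\log(2p).
\end{equation}
Let $\mathbf s^{(n)}$ be the vector $(S_{jl})_{l\neq j}$ after $n$ selections. Suppose that the $n$-th selection occurs at time $k$, and put $x_l=Z_j(k)Z_l(k)\in\{-1,1\}$. The addition formula for $\cosh$ gives
\begin{multline*}
\sum_{l\neq j}\cosh\big(\eta_n(s_l^{(n-1)}+x_l)\big)\\
=\cosh(\eta_n)\sum_{l\neq j}\cosh\big(\eta_ns_l^{(n-1)}\big)+\sinh(\eta_n)Z_j(k)F_j(k).
\end{multline*}
The last term is nonpositive by (\ref{eq:rule}), and $\cosh\eta\leq e^{\eta^2/2}$. Therefore
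\[
\Psi_{\eta_n}(\mathbf s^{(n)})\leq\Psi_{\eta_n}(\mathbf s^{(n-1)})+\eta_n/2 .
\]
Since $\eta_n$ decreases and $\Psi_\eta(\mathbf 0)=0$, induction yields
\[
\Psi_{\eta_n}(\mathbf s^{(n)})\leq\frac12\sum_{m=1}^n\eta_m\leq\sqrt{n\log(2p)} .
\]
Now (\ref{eq:soft}) with $\eta=\eta_n$ proves (\ref{eq:bal}).

For $k\geq1$, $F_j(k)$ is determined by $\mathcal F_{k-1}$ and the states of the other nodes at time $k$. Given these, $Z_j(k)$ takes each sign with probability at least $\beta$. Every time is thus selected with conditional probability at least $\beta$, and $n_j(T)$ stochastically dominates a $\mathrm{Bin}(T,\beta)$ variable. The Chernoff bound gives (\ref{eq:count}).
\end{proof}

\begin{theorem}\label{thm:cf}
Let $\delta,\epsilon\in(0,1)$. For every parameter in $\tilde\Theta$ and every initial distribution, the following hold.
\begin{enumerate}
\item If
\[
T\geq\frac{25}{\beta\epsilon^2}\log\frac{4p^2}\delta,
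\]
then $\|\check{\mathbf A}-\bar{\mathbf A}\|_{\max}<\epsilon$ with probability at least $1-\delta$.
\item With probability at least $1-\delta$, simultaneously for all $T\geq1$ and $i,j\in[p]$,
\[
|\check a_{ij}-\bar a_{ij}|\leq4\sqrt{\frac{\log(4p^2n_j(T)^2/\delta)}{n_j(T)}} .
\]
\end{enumerate}
In particular, $\check{\mathbf A}$ is strongly consistent.
\end{theorem}
\begin{proof}
Let
\[
Q_{ij}(T)=\sum_{k\in\mathcal K_j(T)}2Z_j(k)\xi_i(k+1).
\]
By (\ref{eq:lin}), $Z_i(k+1)=\sum_{l=0}^p\bar a_{il}Z_l(k)+2\xi_i(k+1)$. Substituting into (\ref{eq:est}) gives
\[
n_j(T)(\check a_{ij}-\bar a_{ij})=\sum_{l\neq j}\bar a_{il}S_{jl}(T)+Q_{ij}(T).
\]
By (\ref{eq:lin}) and (\ref{eq:bal}),
\begin{equation}\label{eq:err}
|\check a_{ij}-\bar a_{ij}|\leq2\sqrt{\frac{\log(2p)}{n_j(T)}}+\frac{|Q_{ij}(T)|}{n_j(T)} .
\end{equation}

The selection of time $k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the variable $2Z_j(k)\xi_i(k+1)$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, for each $u>0$ and each sign,
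\[
\exp\big(\pm uQ_{ij}(T)-u^2n_j(T)/2\big),\qquad T\geq0,
\]
is a nonnegative supermartingale starting at $1$. If $n_j(T)\geq m$ and $|Q_{ij}(T)|\geq un_j(T)$, one of these two processes is at least $e^{u^2m/2}$. The maximal inequality therefore gives
\begin{equation}\label{eq:ville}
P\big(\exists T:\ n_j(T)\geq m,\ |Q_{ij}(T)|\geq un_j(T)\big)\leq2e^{-u^2m/2}.
\end{equation}

For the first claim, put $\Lambda=\log(4p^2/\delta)$, $m=\beta T/2$ and $u=\sqrt{2\Lambda/m}$. Since $\beta T\geq8\Lambda$, (\ref{eq:count}) shows that $\min_jn_j(T)\geq m$ except with probability $\delta/2$. The events in (\ref{eq:ville}) have total probability at most $\delta/2$ over all $i,j$. Outside these exceptions, (\ref{eq:err}) is at most
\[
(2+\sqrt2)\sqrt{\Lambda/m}<5\sqrt{\Lambda/(\beta T)}\leq\epsilon .
\]

For the second claim, apply (\ref{eq:ville}) for every integer $m\geq1$, with $u^2=2\log(4p^2m^2/\delta)/m$. The total probability is at most $\sum_m\delta/(2m^2)<\delta$. Then use (\ref{eq:err}) with $m=n_j(T)$. Finally, $n_j(T)$ is nondecreasing, so it tends to infinity almost surely by (\ref{eq:count}). As $\delta$ is arbitrary, strong consistency follows.
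\end{proof}

\textbf{Remark}: The error bounds in the second claim can be computed from the data. Their proof for row $i$ uses only (\ref{eq:lin}) for that row. They remain valid when $b_{min}=0$, and when the other nodes follow arbitrary dynamics. Excitation is needed only to guarantee that many times are selected.

\section{OPTIMALITY OF THE CLOSED-FORM ESTIMATOR}
\label{sec:lb}

Taking $\epsilon=a/2$ and $\delta=1/4$ in Theorem \ref{thm:cf} shows that (\ref{eq:est}) solves both identification problems once
\begin{equation}\label{eq:final}
T\geq\frac{100\log(16p^2)}{\beta a^2}.
\end{equation}
We now show that this order is necessary. An information-theoretic bound of order $\log p$ appears in \cite{kbs}. The construction below also captures the dependence on $a$ and $\beta$. Let $v$ be the maximum of $\rho(1-\rho)$ over $[\rho_{min},\rho_{max}]$, attained at $\rho^\circ$.

\begin{theorem}\label{thm:lb}
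Let $p\geq18$ and $0<a\leq\min\{1/2,1-b_{min}\}$. Suppose that a procedure identifies the structure from $T$ transitions with probability at least $3/4$, for every initial state and every parameter in $\Theta$ with in-degrees at most one and nonzero weights at least $a$. Then
\[
T\geq\frac{v\log(p-2)}{16\beta a^2}.
\]
\end{theorem}
\begin{proof}
After exchanging the states $0$ and $1$ if necessary, $\beta=b_{min}\rho_{min}$. Start the chain at $\mathbf 0$. Node $1$ has no parent, and each of the nodes $2,\dots,p-1$ has parent $1$ with weight $1-b_{min}$. All these nodes have noise parameter $\rho_{min}$. Under hypothesis $l\in\{2,\dots,p-1\}$, node $p$ has parent $l$ with weight $a$, and noise parameter $\rho^\circ$. Let $P_l$ be the law of the observations. The hypotheses differ only in the updates of node $p$.

The candidate parents share one conditional mean $q(k)$. If $X_1(k)=0$, then $q(k)=\beta$. If $X_1(k)=1$, which has probability at most $\rho_{min}$, then $1-q(k)\leq b_{min}$. For distinct candidates $l,l'$, it follows that
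\[
P\big(X_l(k+1)\neq X_{l'}(k+1)\big)=2E[q(k)(1-q(k))]\leq4\beta .
\]
The two candidates also agree at time $0$.

The conditional means $r,r'$ of $X_p(k+1)$ under $P_l$ and $P_{l'}$ differ by $a$ if $X_l(k)\neq X_{l'}(k)$, and coincide otherwise. By concavity, $r'(1-r')\geq(1-a)v\geq v/2$. The chain rule and the bound $D_{\rm KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(r'))\leq(r-r')^2/(r'(1-r'))$ give
\[
D_{\rm KL}(P_l\|P_{l'})\leq8\beta a^2T/v .
\]
Fano's inequality for the $p-2$ hypotheses requires
\[
8\beta a^2T/v+\log2\geq\tfrac34\log(p-2).
\]
Since $\log2\leq\frac14\log(p-2)$, the claim follows.
\end{proof}

\textbf{Remark}: If $\rho_{min}\leq1/2\leq\rho_{max}$, then $v=1/4$, and Theorem \ref{thm:lb} matches (\ref{eq:final}) up to an absolute constant, uniformly in $p$, $a$ and $\beta$. In general, the two bounds match up to a factor that depends only on $v$.

\section{CONCLUSIONS}
\label{sec:concl}

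The optimal sample complexity for identifying the weights or the structure of a BAR network at resolution $a$ is of order $a^{-2}\log p$. It is attained by a correlation over an adaptively chosen subsample. Both ML estimators of \cite{xkbs} need order $a^{-4}\log p$ observations when $p\geq a^{-3}$. This is a worst-case statement about large networks, and it is compatible with the good performance of ML on the small networks simulated in \cite{xkbs}. We have not determined the sample complexity of ML for $p<a^{-3}$, or that of its penalized variants.

\end{document}
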